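# A Short Proof of the Fukumizu–Amari Theorem on Local Minima of Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

Duplicating a hidden unit at a local minimum of a three-layer perceptron produces a line of critical points of the larger model. Fukumizu and Amari determined which points of this line are local minima and which are saddles. We derive their theorem from one exact identity: the error of the larger network equals the error of the network with the two units merged, plus a quadratic expression in the difference of their weight vectors. The identity needs only the mean value theorem and Taylor's formula in one variable. No Hessian of the error is computed. The proof applies to every continuously differentiable loss, convex or not, and allows the original minimum to be degenerate.

## 1 Introduction

A perceptron with $H$ hidden units can imitate one with $H-1$ hidden units by using a unit twice and dividing its output weight in the ratio $\lambda:(1-\lambda)$. A local minimum of the smaller model thus becomes a line on which the error of the larger model is constant. The main theorem of Fukumizu and Amari ([1], Theorem 3) classifies the points of this line by the sign of $\lambda(1-\lambda)$ and the eigenvalues of one matrix. It shows that local minima and saddles can realize the same function, which is a standard explanation of plateaus in learning.

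The original proof brings the Hessian of the larger model into block-diagonal form on slices transverse to the line. The extensions by Fukumizu et al. ([2]), Petzka and Sminchisescu ([3]), and Şimşek et al. ([4]) also rest on the Hessian. Wei et al. ([5]) expanded the network in the difference of two nearly equal units to study learning dynamics. Liu et al. ([6]) and Wu et al. ([7]) separated the change of the error into the effect of the mean of the copies and the effect of their spread, up to a third-order remainder.

More direct arguments have recently appeared for the squared error. Ding et al. ([8], Theorem 1) used perturbation analysis to classify splittings into any number of copies, without assuming a nondegenerate minimum. For population errors of ReLU networks, Zimmermann et al. ([9], Lemma 31) obtained local minima by splitting with positive weights. Huang et al. ([10], Appendix A.2) gave a direct proof of local minimality for signed weights by Jensen's inequality. This last argument and the expansion of [6] are the closest to ours.

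Our aim is to prove the whole theorem, for a general loss, from a single formula. The use of the weighted mean and the difference of two units comes from [1] and [5], and comparison with the merged network is already present in [6] and [10]. What we add is to make the comparison exact, by putting all remainders inside the matrix of the quadratic term. Every assertion of the theorem can then be read from that term.

Section 2 introduces the model and the coordinates. Section 3 proves the identity. Section 4 states the theorem and compares its proofs, and Section 5 concludes. The Appendix deduces the theorem from the identity. No result of the cited papers is used in the proofs.

## 2 Structure of the parameter space

### 2.1 Basic definitions

Let $(x_\nu,y_\nu)$, $1\le\nu\le N$, be the training data. Each input $x_\nu\in\mathbb R^{L+1}$ includes a constant component $1$ for the bias. For $H\ge2$, we write the networks with $H$ and $H-1$ hidden units as

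$$
\begin{aligned}
f^{(H)}(x;\theta)&=v_1\varphi(w_1^Tx)+v_2\varphi(w_2^Tx)+g(x;\rho), &\theta&=(v_1,v_2,w_1,w_2,\rho),\\
f^{(H-1)}(x;\omega)&=\zeta\varphi(u^Tx)+g(x;\rho), &\omega&=(\zeta,u,\rho).
\end{aligned}\tag{1}
$$

Here $g(x;\rho)=v_0+\sum_{j=3}^Hv_j\varphi(w_j^Tx)$ is the part common to both, and $\rho$ collects its parameters. Given a loss $\ell$, put $\ell_\nu(z)=\ell(y_\nu,z)$. The error functions are

$$
E_H(\theta)=\sum_{\nu=1}^N\ell_\nu\big(f^{(H)}(x_\nu;\theta)\big),\qquad
E_{H-1}(\omega)=\sum_{\nu=1}^N\ell_\nu\big(f^{(H-1)}(x_\nu;\omega)\big).\tag{2}
$$

We assume only that $\varphi$ is of class $C^2$, as $\tanh$ is, and that each $\ell_\nu$ is of class $C^1$.

### 2.2 Splitting and merging of hidden units

For $\mu\in\mathbb R$ and $d\in\mathbb R^{L+1}$, we split the unit $(\zeta,u)$ by

$$
\theta(\omega,\mu,d)=\big(\mu\zeta,\ (1-\mu)\zeta,\ u+(1-\mu)d,\ u-\mu d,\ \rho\big).\tag{3}
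$$

Where $\zeta\ne0$, this map has the smooth inverse

$$
\zeta=v_1+v_2,\qquad \mu=v_1/\zeta,\qquad u=\mu w_1+(1-\mu)w_2,\qquad d=w_1-w_2.\tag{4}
$$

Thus $(\omega,\mu,d)$ are coordinates on the open set $\{v_1+v_2\neq0\}$. The network $\omega$ is obtained by merging the two units at their weighted mean.

## 3 Error function near the critical line

### 3.1 Critical points and the embedded line

We follow the terminology of [1]. Local minima and maxima need not be strict. A *saddle* is a point with zero gradient such that every neighborhood of it contains both a point of larger error and a point of smaller error.

Fix a parameter $\omega_*=(\zeta_*,u_*,\rho_*)$ of the smaller model. The points $\theta_\lambda=\theta(\omega_*,\lambda,0)$, $\lambda\in\mathbb R$, form a line $\Gamma$. On this line $E_H$ has the constant value $E_*=E_{H-1}(\omega_*)$. Define the symmetric matrix

$$
A=\zeta_*\sum_{\nu=1}^N\ell_\nu'\big(f^{(H-1)}(x_\nu;\omega_*)\big)\,\varphi''(u_*^Tx_\nu)\,x_\nu x_\nu^T,\tag{5}
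$$

which is called $A_2$ in [1].

### 3.2 An exact formula for the error

**Theorem 1.** *There are symmetric matrices $B=B(\omega,\mu,d)$ such that*

$$
E_H\big(\theta(\omega,\mu,d)\big)=E_{H-1}(\omega)+\tfrac12\,\mu(1-\mu)\,d^TB\,d,\tag{6}
$$

*and, for every $\lambda\in\mathbb R$, $B\to A$ as $(\omega,\mu,d)\to(\omega_*,\lambda,0)$.*

*Proof.* Fix $\nu$, and put $s=u^Tx_\nu$ and $h=d^Tx_\nu$. Taylor's formula gives

$$
\begin{aligned}
\varphi(s+(1-\mu)h)&=\varphi(s)+(1-\mu)h\,\varphi'(s)+\tfrac12(1-\mu)^2h^2\varphi''(p),\\
\varphi(s-\mu h)&=\varphi(s)-\mu h\,\varphi'(s)+\tfrac12\mu^2h^2\varphi''(q),
\end{aligned}
$$

with $|p-s|\le|(1-\mu)h|$ and $|q-s|\le|\mu h|$. Add these equations with weights $\mu\zeta$ and $(1-\mu)\zeta$. The linear terms cancel, so the outputs of the two networks at $x_\nu$ differ by

$$
f^{(H)}-f^{(H-1)}=\tfrac12\mu(1-\mu)\,\zeta c_\nu\,(d^Tx_\nu)^2,\qquad c_\nu=(1-\mu)\varphi''(p)+\mu\varphi''(q).
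$$

By the mean value theorem, their losses differ by this amount times $\ell_\nu'(z_\nu)$, for some $z_\nu$ between the two outputs. Summing over $\nu$ gives eq.(6) with

$$
B=\zeta\sum_{\nu=1}^N\ell_\nu'(z_\nu)\,c_\nu\,x_\nu x_\nu^T.
$$

In the stated limit, $p,q\to u_*^Tx_\nu$ and $z_\nu\to f^{(H-1)}(x_\nu;\omega_*)$, however these intermediate points are chosen. Since $\varphi''$ and $\ell_\nu'$ are continuous, $B\to A$. □

## 4 Local minima and saddles on the critical line

### 4.1 A condition for local minima and saddles

**Theorem 2.** *Let $\omega_*$ be a local minimum of $E_{H-1}$ that is not also a local maximum.*

1. *If $A$ is positive definite, $\theta_\lambda$ is a local minimum of $E_H$ when $\lambda(1-\lambda)>0$, and a saddle for all other $\lambda$.*
2. *If $A$ is negative definite, $\theta_\lambda$ is a local minimum of $E_H$ when $\lambda(1-\lambda)<0$, and a saddle for all other $\lambda$.*
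3. *If $A$ has eigenvalues of both signs, $\theta_\lambda$ is a saddle for every $\lambda$.*

The proof is in the Appendix. Theorem 3 of [1] has the same conclusions, under the assumption that the Hessian of $E_{H-1}$ at the local minimum $\omega_*$ is positive definite. Such a minimum is strict, so it is not a local maximum. Theorem 2 therefore contains that result in full, including the boundary points $\lambda=0,1$.

### 4.2 Plateaus

Eq.(6) displays the shape of the error surface behind the plateaus described in [1]. The first term is the error of the merged network, and cannot be lowered locally. The second is the cost of separating the two units. Moving along $\Gamma$ changes neither term, but the factor $\mu(1-\mu)$ changes sign when an output weight passes through zero. For definite $A$, this is where separation turns from raising the error to lowering it.

### 4.3 Remarks

A proof through the Hessian, as in [1], needs five steps after the change of coordinates. It checks that the gradient vanishes, shows that the mixed blocks of the Hessian vanish, and computes the diagonal blocks. It then passes from minimality on slices to minimality in a full neighborhood, which requires uniformity along $\Gamma$. Finally it treats $\lambda=0,1$, where the Hessian on the slice is singular. Here the proof of Theorem 1 is the only calculation. There are no mixed terms, because $E_{H-1}(\omega)$ is never expanded. There are no slices, because $\mu$ is a variable in eq.(6).

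The expansion of [6] has an additive remainder $O(\varepsilon^3)$, where $\varepsilon$ also measures the displacement of the mean. That remainder requires third derivatives, and its bound can exceed the splitting term when $\|d\|\ll\varepsilon$. To deduce minimality, one must absorb it with the Hessian of the smaller model, uniformly in the output weights. In eq.(6) there is nothing to absorb.

The results of [8], [9], and [10] are stated for the squared error, so they do not cover the general loss of [1]. In [10], Jensen's inequality gives the minima, while the saddles come from a Hessian calculation and a vanishing output weight needs a further argument. Since eq.(6) is an equality, it serves for all three. On the other hand, these papers treat many copies, and [9] and [10] treat ReLU units, which we do not. Our comparison with them rests on their statements and descriptions of method, not on a complete reading of their appendices.

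Finally, Theorem 2 uses eq.(6) only near $(\omega_*,\lambda,0)$. It is therefore enough that $\varphi$ be $C^2$ near each $u_*^Tx_\nu$, that $g$ be $C^1$ in $\rho$ near $\rho_*$, and that $\ell_\nu$ be $C^1$ near $f^{(H-1)}(x_\nu;\omega_*)$.

## 5 Conclusion

We proved the Fukumizu–Amari theorem by comparing each network exactly with the network obtained by merging two of its units. The local minima and the saddles are distinguished by the sign of the one term in which the two errors differ. The argument needs neither a second derivative of the loss nor nondegeneracy of the original minimum. Like the original theorem, it does not give a complete classification when $A$ is semidefinite and singular.

## Appendix

### A Proof of Theorem 2

*Proof.* In every case $A\ne0$, so $\zeta_*\ne0$. By eq.(4), $(\omega,\mu,d)$ are coordinates on a full neighborhood of $\theta_\lambda$.

*Local minima.* Wherever a local minimum is asserted, $\lambda(1-\lambda)A$ is positive definite. Hence so is $\mu(1-\mu)B$ near $\theta_\lambda$, and eq.(6) gives

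$$
E_H\ \ge\ E_{H-1}(\omega)\ \ge\ E_*
$$

on a neighborhood of $\theta_\lambda$.

*Saddles.* Wherever a saddle is asserted, $A$ has an eigenvalue $a\ne0$ with $\lambda(1-\lambda)a\le0$. Let $e$ be a unit eigenvector for $a$.

The point $\theta_\lambda$ is critical, because $\nabla E_{H-1}(\omega_*)=0$ and the last term of eq.(6) is $O(\|d\|^2)$. Values larger than $E_*$ occur arbitrarily near it with $d=0$, because $\omega_*$ is not a local maximum.

For smaller values, take $\omega=\omega_*$ and $d=te$ with $t\ne0$. Then eq.(6) reads

$$
E_H-E_*=\tfrac12t^2\,\mu(1-\mu)\,e^TBe,
$$

and $e^TBe$ has the sign of $a$ for all $(\mu,t)$ near $(\lambda,0)$. Since $\lambda(1-\lambda)a\le0$ and $\mu(1-\mu)$ changes sign at both of its zeros, there are $\mu$ arbitrarily near $\lambda$ with $\mu(1-\mu)a<0$. Thus $E_H<E_*$ at points arbitrarily near $\theta_\lambda$, and $\theta_\lambda$ is a saddle. □
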